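# Universal consistency of kernel principal component regression and principal support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel principal support vector machine (PSVM) and kernel principal component regression are both fitted on the $k$ leading eigenfunctions of a sample covariance operator. We determine which $k$ make them consistent. For a fixed kernel with $E\kappa(X,X)<\infty$ whose Hilbert space is dense in $L_2$, both are consistent at a new observation whenever $k\to\infty$ and $k/n\to0$. No eigenvalue gap, eigenvalue lower bound or smoothness is needed, and $k$ may depend on the data. For the Gaussian kernel and nonrandom $k$, these two conditions are also necessary for universal consistency. The customary choice $k=n/2$ is then inconsistent for every design with a density, if the two slices are equally likely, the labels are noisy and the cost is below 2. The main tool holds for every distribution: after a fraction $O(k/n)$ of the population is removed on average, its second moments are dominated, up to a constant, by the sample second moments plus the $k$th sample eigenvalue. It also shows that truncated principal component regression with a Gaussian kernel of fixed bandwidth attains the minimax rate over every Hölder ball on a cube, for any design and bounded noise variance.

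## 1. Introduction

A standard way to handle a high dimensional predictor is to compute its leading principal components and carry out the regression on them. Kernel methods for nonlinear sufficient dimension reduction (SDR) often take this form. Their goal [Cook (2007)] is a function $\phi$ such that
$$
Y\perp\!\!\!\perp X\mid\phi(X).\tag{1}
$$
The kernel PSVM of Li, Artemiou and Li (2011) slices the response and separates pairs of slices with a variance-penalized support vector machine. The machine works in the span of the first $k$ eigenfunctions of the sample covariance operator, and this restriction is its only protection against overfitting. Those authors proved unbiasedness at the population level and, from experience, suggested $k$ between $n/3$ and $2n/3$. Their asymptotic theory concerns the linear method only. It leaves open whether the kernel estimator converges, and for which $k$.

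To our knowledge the same question is open for least squares. Existing results are of three kinds.

- Perturbation arguments compare sample and population eigenspaces, and need eigenvalue gaps [Cardot, Ferraty and Sarda (1999), Hall and Horowitz (2007), Biau and Mas (2010)].
- Sharper prediction bounds assume sub-Gaussian scores [Hucker and Wahl (2023)].
- The theory of spectral regularization avoids gaps, but keeps only eigenvalues above a threshold that is polynomial in $1/n$ [Bauer, Pereverzev and Rosasco (2007), Dicker, Foster and Hsu (2017)]. For a Gaussian kernel and a bounded design, this allows $O\{(\log n)^p\}$ components in $\mathbb R^p$.

In nonlinear SDR [Lee, Li and Chiaromonte (2013)], rates have been obtained for Tikhonov-regularized inverse regression under smoothness conditions on the regression operator [Li and Song (2017), Choi, Tang and Li (2026)].

We show that the conditions
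$$
k\to\infty,\qquad k/n\to0\tag{2}
$$
are enough, provided that $E\kappa(X,X)<\infty$ and that the kernel can approximate the target in $L_2$. They are the conditions under which Stone (1977) proved the universal consistency of $k$-nearest neighbor regression.

The contribution has three parts. First, we prove an inequality between population and sample second moments that needs no assumption on the distribution. It converts in-sample bounds into out-of-sample bounds for any estimator built on the leading components, at the optimal price $k/n$. Second, we deduce oracle inequalities, consistency and rates for principal component regression and the kernel PSVM. Finally, we prove converses. For the Gaussian kernel, (2) is necessary for universal consistency. For other bounded continuous universal kernels on uncountable spaces, it is necessary among sequences with $\limsup k/n<1$.

Section 2 explains the difficulty and the way around it. Sections 3 and 4 describe the population targets and the estimators. Section 5 contains the inequality and its consequences, Section 6 the converses, and Section 7 some discussion. The proofs are collected in a supplement at the end.

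## 2. Principal functions at a new observation: The basic idea

Let $X$ take values in a Polish space $\mathcal X$ and have distribution $P$. Let $\kappa$ be a nonrandom measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and put $\varphi(x)=\kappa(\cdot,x)$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$. We write $E_n$, $\operatorname{var}_n$ and $\|\cdot\|_n$ for the sample mean, variance and $L_2$ norm, and $\|\cdot\|_P$ for the norm of $L_2(P)$.

The sample covariance operator $\Sigma_n$ is defined by $\langle f,\Sigma_nf\rangle_{\mathcal H}=\operatorname{var}_nf$. Its eigenvalues are $\hat\mu_1\ge\hat\mu_2\ge\cdots$, and ties are ordered by a measurable rule that uses only $X_1,\dots,X_n$. For $1\le k<n$, let $V_k$ be the span of the first $k$ eigenfunctions, omitting any with eigenvalue zero. Put $\mathcal F_k=V_k+\mathbb R$.

At the sample points the analysis is easy. The space $\mathcal F_k$ does not depend on the responses, so it absorbs a share of order $k/n$ of the noise. The difficulty is at a new point, because $\mathcal F_k$ depends on the design and need not be close to any population eigenspace.

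Two examples with a linear kernel show what can be expected. Suppose first that $X$ is uniform on $N$ orthonormal vectors, with $N$ much larger than $n^2$. A member of $V_k$ with unit sample variance then vanishes at a new point with probability near one. So sample and population norms are not comparable in both directions. Only one direction is needed, however: a function that is small on the sample should be small on the population.

Next, give mass $1/n$ to each of $k-1$ orthonormal vectors and the remaining mass to the origin. Then $\hat\mu_k=0$, and the sample says nothing about the value of a linear function at an unseen atom. The unseen atoms have expected mass at least $(k-1)/(4n)$. An inequality for all of $\mathcal H$ must therefore exclude a part of the population of order $k/n$.

Theorem 1 shows that excluding this much is always sufficient.

## 3. Kernel PSVM at the population level

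Let $A_1,A_2$ be disjoint nonempty slices of the response space. Put
$$
\tilde Y=I(Y\in A_2)-I(Y\in A_1),\qquad r(x)=E(\tilde Y\mid X=x).
$$
For a cost $\lambda>0$, the PSVM objective function is
$$
\Lambda(g)=\operatorname{var}g(X)+\lambda E[1-\tilde Yg(X)]^+ .
$$
Here the intercept is absorbed into $g$, and the normal function is $g-Eg$. Let $T_M$ denote truncation to $[-M,M]$.

**Proposition 1.** *The equation $b=ET_1\{b+\lambda r(X)/2\}$ has a solution $b^*\in[-1,1]$. The function $g^*=T_1(b^*+\lambda r/2)$ minimizes $\Lambda$ over $L_2(P)$, and every minimizer has the normal function $\psi^*=g^*-b^*$.*

Since $\psi^*$ is a function of $r$, it has a version that is a function of any $\phi$ satisfying (1). It is thus unbiased in the sense of Li, Artemiou and Li (2011). Their theorem assumes that the minimum is attained in $\mathcal H$. We do not assume this, and the truncation shows why it can fail for smooth kernels.

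We call a pair of slices *balanced* if $E\tilde Y=0$ and $\lambda\sup|r|<2$. In that case we take $b^*=0$, and $\psi^*=\lambda r/2$. When $\lambda<2$, and in particular for the usual cost $\lambda=1$, any two equally likely slices are balanced.

## 4. Estimation procedures

*Principal component regression.* For real $Y$, let $\hat m$ minimize $E_n\{Y-g(X)\}^2$ over $g\in\mathcal F_k$. Its target is $m(x)=E(Y\mid X=x)$. With a linear kernel on a function space, this is functional principal component regression.

*Kernel PSVM.* Let $\hat g$ minimize
$$
\Lambda_n'(g)=\operatorname{var}_ng+\lambda E_n[1-\tilde Y'g(X)]^+
$$
over $g\in\mathcal F_k$, and put $\hat\psi=\hat g-E_n\hat g$. This is the invariant-kernel estimator of Li, Artemiou and Li (2011, Section 6).

The labels $\tilde Y_i'\in\{-1,0,1\}$ may differ from the $\tilde Y_i$, so that the slices can be estimated. Let $e_n$ be the fraction that differ, and let $\varepsilon_n=Ee_n$. Fixed slices give $\varepsilon_n=0$. Slicing a continuous response at sample quantiles gives $\varepsilon_n=O(n^{-1/2})$.

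With several pairs of slices one obtains $\hat\psi_1,\dots,\hat\psi_H$. Let $\hat v_1,\dots,\hat v_d$ be the leading eigenvectors of $\hat G=(E_n\hat\psi_s\hat\psi_t)$. Up to location and scale, the sufficient predictors returned by the algorithm are $\hat\phi_l=\sum_s\hat v_{ls}\hat\psi_s$, $l=1,\dots,d$.

**Definition 1.** An estimator $\hat g$ is *consistent* for $g$ if
$$
\rho(\hat g,g)=E\int\min\{(\hat g-g)^2,1\}\,dP\to0 .
$$
Equivalently, $\hat g(X)-g(X)\to0$ in probability at a new observation $X$.

## 5. Asymptotic analysis

Throughout this section, $C$ is an absolute constant.

### 5.1. Comparing population and sample moments

**Theorem 1.** *For every $P$, every $\kappa$ and $1\le k<n$, there is a measurable function $\omega:\mathcal X\to[0,1]$, depending on $X_1,\dots,X_n$, such that*
$$
E\int(1-\omega)\,dP\le Ck/n
$$
*and, simultaneously for all $f\in\mathcal H$ and $b\in\mathbb R$,*
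$$
\int\omega\,(f+b)^2\,dP\le C\{\|f+b\|_n^2+\hat\mu_k\|f\|_{\mathcal H}^2\}.\tag{3}
$$

No moment of $\kappa(X,X)$ is assumed, and $\hat\mu_k$ may be exponentially small or zero. By the second example in Section 2, the order $k/n$ cannot be improved.

The result is informative even for the linear kernel on $\mathbb R^p$, with $k=p+1$ and hence $\hat\mu_k=0$. The usual lower bounds on a sample covariance matrix discard nothing. In exchange, they require boundedness and a logarithmic factor [Rudelson (1999)], or moment or small-ball conditions [Srivastava and Vershynin (2013), Koltchinskii and Mendelson (2015), Oliveira (2016)].

Our proof borrows two ideas. One is the leave-one-out leverage identity, used for a fixed linear space by Forster and Warmuth (2002), Cohen et al. (2015) and Mourtada, Vaškevičius and Zhivotovskiy (2021). The other is the barrier method of Batson, Spielman and Srivastava (2012), in a randomized form close to that of Cohen, Musco and Pachocki (2016). We apply them in an auxiliary eigenspace that treats observed and new points symmetrically. Population eigenspaces play no role.

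From now on assume $E\kappa(X,X)<\infty$. For $g\in L_2(P)$, define
$$
a_k(g)=\inf_{f\in\mathcal H,\ b\in\mathbb R}\{\|f+b-g\|_P^2+(E\hat\mu_k)\|f\|_{\mathcal H}^2\}.
$$
Let $\bar{\mathcal H}$ be the closure of $\mathcal H+\mathbb R$ in $L_2(P)$. Because $E\hat\mu_k\le E\kappa(X,X)/k$,
$$
a_k(g)\to0\quad\text{as }k\to\infty,\text{ uniformly in }n,\text{ for each }g\in\bar{\mathcal H}.\tag{4}
$$

**Corollary 1.** *For any estimator $\hat g$ with values in $\mathcal F_k$, any $g\in L_2(P)$ and any $M>0$,*
$$
E\int\min\{(\hat g-g)^2,M^2\}\,dP\le C\{E\|\hat g-g\|_n^2+a_k(g)+M^2k/n\}.
$$

The corollary does not depend on how $\hat g$ is computed. Under (2), any procedure on the leading components that converges in sample mean square to a target in $\bar{\mathcal H}$ is consistent.

### 5.2. Oracle inequalities

**Theorem 2.** *Suppose the estimators use $\hat k$ components, where $\hat k$ is any function of the data with $j\le\hat k\le k$ for nonrandom $1\le j\le k<n$.*

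1. *If $|m|\le M$ and $\operatorname{var}(Y\mid X)\le\sigma^2$, then*
$$
E\|T_M\hat m-m\|_P^2\le C\{a_j(m)+(M^2+\sigma^2)k/n\}.
$$
2. *For a constant $C_\lambda$ depending only on $\lambda$,*
$$
\rho(\hat\psi,\psi^*)+E\|\hat\psi-\psi^*\|_n^2\le C_\lambda\{a_j(\psi^*)^{1/2}+k/n+n^{-1/2}+\varepsilon_n\}.
$$
*For balanced slices, $a_j(\psi^*)^{1/2}$ may be replaced by $a_j(\psi^*)$. The constant then depends also on $2-\lambda\sup|r|$.*

The variance term $k/n$ has the order it would have if the $k$ basis functions had been fixed in advance.

### 5.3. Universal consistency

**Theorem 3.** *Suppose that $E\kappa(X,X)<\infty$, and that $\hat k\to\infty$ and $\hat k/n\to0$ in probability.*

1. *If $EY^2<\infty$ and $m\in\bar{\mathcal H}$, then $\hat m$ is consistent for $m$. If moreover $\hat k=k$ is nonrandom, $M_n\to\infty$ and $M_n^2k/n\to0$, then $E\|T_{M_n}\hat m-m\|_P^2\to0$.*
2. *If $\psi^*\in\bar{\mathcal H}$ and $\varepsilon_n\to0$, then $\hat\psi$ is consistent for $\psi^*$, and $\|\hat\psi-\psi^*\|_n\to0$ in probability.*

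For the Gaussian kernel $\kappa(x,x')=\exp(-\gamma\|x-x'\|^2)$ on $\mathbb R^p$, we have $\bar{\mathcal H}=L_2(P)$ for every $P$ [Steinwart and Christmann (2008), Section 4.6]. The theorem then places no restriction on the design, which may be discrete, singular or heavy tailed. For the linear kernel, it gives consistent prediction in every functional linear model with finite second moments and conditionally centered errors.

We now return to (1). Fix $H$ pairs of slices, and let $v_1,v_2,\dots$ be the eigenvectors of $G=(E\psi_s^*\psi_t^*)$, in decreasing order of eigenvalue. Put $\phi^*_l=\sum_sv_{ls}\psi_s^*$ for $l\le d$.

**Corollary 2.** *Assume the conditions of Theorem 3, part 2, for each pair. Suppose the $d$th eigenvalue of $G$ is positive and exceeds all later ones. Then there are random orthogonal matrices $O_n$ such that $O_n\hat\phi(X)-\phi^*(X)\to0$ in probability, and $\phi^*$ is unbiased.*

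*If all pairs from a partition into equally likely slices are used, $\lambda<2$ and $d=\operatorname{rank}G$, then $\phi^*(X)$ is a minimal sufficient predictor for the sliced response.*

The gap condition here concerns only the fixed matrix $G$. It is what makes the limit well defined.

### 5.4. Rates of convergence

**Theorem 4.** *Suppose $|m|\le M$ and $\operatorname{var}(Y\mid X)\le\sigma^2$.*

1. *Let $\kappa$ be Gaussian with any fixed $\gamma>0$, let $P$ be any distribution on $[-1,1]^p$, and let $m$ belong to a Hölder ball of order $s>0$ on this cube. If $k\asymp n^{p/(2s+p)}$, then, uniformly in $P$ and $m$,*
$$
E\|T_M\hat m-m\|_P^2=O(n^{-2s/(2s+p)}).
$$
*For balanced slices with $r$ in such a ball, $\rho(\hat\psi,\psi^*)=O(n^{-2s/(2s+p)}+n^{-1/2}+\varepsilon_n)$.*
2. *Let the population covariance operator have eigenvalues $\mu_l=O(l^{-\nu})$, $\nu>1$, and let $\chi_l$ be its eigenfunctions, standardized in $L_2(P)$. Suppose $m-Em=\sum\theta_l\chi_l$ with $\sum\theta_l^2\mu_l^{-\beta}<\infty$ for some $0<\beta\le1$. If $k\asymp n^{1/(\nu\beta+1)}$, then*
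$$
E\|T_M\hat m-m\|_P^2=O(n^{-\nu\beta/(\nu\beta+1)}).
$$

The regression rate in part 1 is the minimax rate of Stone (1982), with no logarithmic loss. By comparison, Hamm and Steinwart (2021) reach it up to logarithms with Gaussian ridge regression and a shrinking bandwidth. Dommel and Lakshmanan (2025) give polynomial rates for ridge regression with a fixed bandwidth.

Part 2 includes the range $\nu\beta+1<\nu$, where analyses of spectral methods usually add an $L_\infty$ embedding condition [Fischer and Steinwart (2020)]. Jun, Cutkosky and Orabona (2019) avoid that condition with a randomized ridge estimator.

## 6. Necessity of the conditions on $k$

In this section $k=k_n<n$ is nonrandom and $\varepsilon_n\to0$. In the next theorem, $\hat m$ is computed with $\tilde Y$ as the response.

**Theorem 5.**

1. *Let $\kappa$ be Gaussian and let $X$ have a Lebesgue density. Suppose the slices are balanced and $\operatorname{var}(\tilde Y\mid X)>0$ almost surely. If $k/n$ has a limit point in $(0,1)$, then neither $\hat m$ nor $\hat\psi$ is consistent. If the density is bounded and has bounded support, the same holds when $1$ is a limit point.*
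2. *Let $\kappa$ be continuous and strictly positive definite, and let $\mathcal X$ be uncountable. Suppose that $k/n$ has a limit point in $(0,1)$, or that $k\not\to\infty$. Then there is a distribution with compactly supported $X$ under which neither estimator is consistent.*

Call an estimator *universally consistent* if it is consistent under every distribution of $(X,Y)$, with $EY^2<\infty$ in the case of $\hat m$. Theorems 3 and 5 combine as follows.

**Corollary 3.** *For the Gaussian kernel, each of $\hat m$ and $\hat\psi$ is universally consistent if and only if (2) holds. Among sequences with $\limsup k/n<1$, the same is true for every bounded continuous kernel on an uncountable Polish space whose Hilbert space is dense in every $L_2(P)$.*

Overfitting the sample does not by itself imply Theorem 5, since an estimator might fit the noise with spikes that a new observation misses. We show that this is impossible in any nonrandom linear space of dimension $O(n)$, and that the estimators lie close to such a space. Related lower bounds for interpolation, in mean squared error, are due to Rakhlin and Zhai (2019) and Holzmüller (2021). Here even convergence in probability fails.

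## 7. Further discussions

The results do not say that $k=n/2$ performs badly at a given sample size. They say that $k$ must eventually be a vanishing fraction of $n$ if the normal functions are to converge to their targets.

Consistency should also be distinguished from exhaustiveness. If $r\ge0$ everywhere, then $b^*=1$ solves the equation in Proposition 1, and $\psi^*=0$. Unbalanced slices can therefore lose information, which is a reason to prefer the equally likely slices of Corollary 2.

Three limitations remain. The kernel is nonrandom, so a bandwidth or a standardization estimated from the same sample is not covered. The removed mass in Theorem 1 is controlled in expectation only. Finally, because of the term $n^{-1/2}$, our PSVM bound matches the regression rate in Theorem 4 only when $s\le p/2$.

## Supplement: Proofs

### S.1. Proof of Theorem 1

If $n<6$, take $\omega=0$. Otherwise let $N=\lfloor n/3\rfloor$, and take disjoint blocks $S_0,S_1,S_2$ of $N$ sample points each. Let $S_3=(X_1',\dots,X_N')$ be an independent sample from $P$.

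Put $\Gamma_a=\sum_{x\in S_a}\varphi(x)\otimes\varphi(x)$, and let $s_j(\cdot)$ denote the $j$th largest eigenvalue. The operator $\sum_{i\le n}\varphi(X_i)\otimes\varphi(X_i)$ equals $n\Sigma_n$ plus an operator of rank at most one. Hence
$$
s_{k+1}\Big\{\sum_{i\le n}\varphi(X_i)\otimes\varphi(X_i)\Big\}\le n\hat\mu_k.\tag{5}
$$
In particular, $\tau=s_{k+1}(\Gamma_0)$ satisfies $\tau\le n\hat\mu_k$.

Let $W$ be the span of the eigenvectors of $\Gamma_1+\Gamma_2+\Gamma_3$ whose eigenvalues exceed $16\tau$. Given $S_0$, this space is a symmetric function of the other $3N$ points.

*Step 1: $W$ has expected dimension $O(k)$.* Group the $4N$ points into $N$ quadruples, each with one point from each block, and condition on the unordered quadruples. This fixes $\Gamma=\Gamma_0+\dots+\Gamma_3$. The block $S_0$ then consists of independent uniform choices, one from each quadruple.

Fix $j\ge16(k+1)$. If $s_j(\Gamma)=0$, then $\dim W<j$. Otherwise let $U$ be a leading $j$-dimensional eigenspace of $\Gamma$, with orthogonal projection $\Pi_U$. Put $v(x)=\Gamma^{-1/2}\Pi_U\varphi(x)$. The sum of $v\otimes v$ over all $4N$ points is the identity on $U$. Therefore $\|v\|\le1$ at these points, and $K=\sum_{S_0}v\otimes v$ satisfies $0\preceq K\preceq I$.

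The trace of $K$ is a sum of independent variables in $[0,1]$, with mean $j/4$. By Chernoff's inequality it is at least $j/8$, except with probability $e^{-j/32}$. When it is, $K$ has at least $j/16\ge k+1$ eigenvalues that are at least $1/16$. For $u$ in the span of the corresponding eigenvectors and $f=\Gamma^{-1/2}u$,
$$
\langle f,\Gamma_0f\rangle=\langle u,Ku\rangle\ge\langle f,\Gamma f\rangle/16\ge s_j(\Gamma)\|f\|_{\mathcal H}^2/16 .
$$
Thus $16\tau\ge s_j(\Gamma)\ge s_j(\Gamma_1+\Gamma_2+\Gamma_3)$, and $\dim W<j$.

We have shown that $\Pr(\dim W\ge j)\le e^{-j/32}$ for $j\ge16(k+1)$. So $D=1+\dim W$ satisfies $ED\le Ck$.

*Step 2: initial leverages.* Put $z(x)=(\Pi_W\varphi(x),1)\in W\times\mathbb R$ and $B_0=\sum_{S_1}z\otimes z$. Let $R$ be the range of $B_0$. For an operator $B$ that is positive definite on $R$, define $\ell_B(z)=\langle z,B^{-1}z\rangle$ if $z\in R$, and $\ell_B(z)=\infty$ otherwise.

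Let $x$ be the point in a given position of $S_2$ or $S_3$, and write $\ell=\ell_{B_0}\{z(x)\}$. By the Sherman–Morrison formula, the leverage of $z(x)$ among the $N+1$ vectors from $S_1$ and $x$ is $\ell/(1+\ell)$, read as 1 if $\ell=\infty$. These $N+1$ leverages sum to at most $D$. They are identically distributed, because permuting the points does not change $W$. Hence
$$
E\min(1,\ell)\le2ED/N.\tag{6}
$$

*Step 3: a barrier.* Let $z_i$ and $z_i'$ be the vectors of the $i$th points of $S_2$ and $S_3$. For $i=1,\dots,N$, *accept* $i$ if both $\ell_{B_{i-1}}(z_i)$ and $\ell_{B_{i-1}}(z_i')$ are at most $1/11$. In that case put
$$
B_i=B_{i-1}+2z_i\otimes z_i-z_i'\otimes z_i' .
$$
Otherwise put $B_i=B_{i-1}$. In both cases $B_i$ has range $R$ and $B_i\succeq(10/11)B_{i-1}$.

Let $\mathcal G$ be generated by $S_0$, $S_1$ and the $N$ unordered pairs of points from $S_2$ and $S_3$. Then $W$ and $B_0$ are $\mathcal G$-measurable. Given $\mathcal G$, the orders within the pairs are independent fair coins. Acceptance of $i$ is determined by $\mathcal G$ and the first $i-1$ coins.

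Suppose $i$ is accepted. On $R$, let $Q=B_{i-1}^{-1/2}(z_i\otimes z_i)B_{i-1}^{-1/2}$, and define $Q'$ from $z_i'$ in the same way. Then $2Q-Q'\succeq-I/11$ and
$$
(2Q-Q')^2\preceq8Q^2+2Q'^2\preceq(8Q+2Q')/11 .
$$
For $t\ge-1/11$ we have $(1+t)^{-1}\le1-t+\frac{11}{10}t^2$. Therefore
$$
(I+2Q-Q')^{-1}\preceq I-\tfrac65(Q-Q').
$$
The $i$th coin interchanges $Q$ and $Q'$, so the right side has conditional mean $I$. By induction, $E(B_i^{-1}\mid\mathcal G)\preceq B_0^{-1}$ for all $i$.

For either member $z$ of the $i$th unordered pair, Markov's inequality now gives
$$
\Pr\{\ell_{B_{i-1}}(z)>1/11\mid\mathcal G\}\le11\min\{1,\ell_{B_0}(z)\}.
$$
Combining this with (6) and Step 1,
$$
\Pr(i\text{ is not accepted})\le44ED/N\le Ck/n.\tag{7}
$$

*Step 4: conclusion.* Write $g=f+b$ as $g_1+g_2$, where $g_1=\Pi_Wf+b$. Since $B_N\succeq0$, and by the definition of $W$,
$$
\sum_{i\text{ accepted}}g_1(X_i')^2\le2\sum_{S_1\cup S_2}g_1^2,\qquad\sum_{S_1\cup S_2\cup S_3}g_2^2\le16\tau\|f\|_{\mathcal H}^2 .
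$$
Using $g^2\le2g_1^2+2g_2^2$ and $g_1^2\le2g^2+2g_2^2$, we obtain
$$
\sum_{i\text{ accepted}}g(X_i')^2\le8n\|g\|_n^2+128\,n\hat\mu_k\|f\|_{\mathcal H}^2.\tag{8}
$$
This holds for every realization and all $f,b$. Define
$$
\omega(x)=N^{-1}\sum_{i=1}^N\Pr(i\text{ is accepted}\mid X_1,\dots,X_n,\ X_i'=x),
$$
where each probability is an integral over the other points of $S_3$. Integrating (8) over $S_3$ and dividing by $N$ gives (3). The bound on the removed mass is (7). $\square$

### S.2. Proof of Corollary 1

Write $\hat g=\hat f+\hat b$ with $\hat f\in V_k$, and fix $g_0=f+b$. Let $\Pi$ be the projection of $\mathcal H$ onto $V_k$. It commutes with $\Sigma_n$, so
$$
\hat\mu_k\|\hat f-f\|_{\mathcal H}^2=\hat\mu_k\|\hat f-\Pi f\|_{\mathcal H}^2+\hat\mu_k\|f-\Pi f\|_{\mathcal H}^2\le\operatorname{var}_n(\hat f-f)+\hat\mu_k\|f\|_{\mathcal H}^2 .
$$
By (3), it follows that
$$
\int\omega(\hat g-g_0)^2dP\le C\{\|\hat g-g_0\|_n^2+\hat\mu_k\|f\|_{\mathcal H}^2\}.
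$$
We also have, pointwise,
$$
\min\{(\hat g-g)^2,M^2\}\le M^2(1-\omega)+2\omega(\hat g-g_0)^2+2(g_0-g)^2 .
$$
Integrate and take expectations. Then use $E\|\hat g-g_0\|_n^2\le2E\|\hat g-g\|_n^2+2\|g_0-g\|_P^2$, and minimize over $f$ and $b$. $\square$

### S.3. Proof of Proposition 1

The right side of the equation is a continuous map of $[-1,1]$ into itself, so $b^*$ exists. It satisfies $Eg^*=b^*$.

We construct $\alpha=\alpha(X,\tilde Y)\in[0,1]$ such that
$$
[1-\tilde Yg^*]^+=\alpha(1-\tilde Yg^*),\qquad\lambda E(\alpha\tilde Y\mid X)=2\psi^*(X).\tag{9}
$$
Where $|b^*+\lambda r/2|\le1$, take $\alpha=1$. Where $b^*+\lambda r/2>1$, take $\alpha=1$ for $\tilde Y\ne1$. The first identity then holds for any value of $\alpha(x,1)$. As that value runs from 0 to 1, $\lambda E(\alpha\tilde Y\mid X=x)$ runs from a nonpositive number to $\lambda r(x)$. It therefore passes through $2(1-b^*)=2\psi^*(x)$. The remaining case is symmetric.

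Put $\xi=\lambda\alpha\tilde Y-2\psi^*(X)$, so that $E(\xi\mid X)=0$ and $E(\xi^2\mid X)\le\lambda^2$. For $g=g^*+u$, put
$$
J(u)=\lambda\{[1-\tilde Yg]^+-\alpha(1-\tilde Yg)\}.
$$
Then $0\le J(u)\le\lambda|u|$. Let $\Lambda_n$ be the sample objective function with the true labels $\tilde Y_i$. Expanding the variance and using (9),
$$
\Lambda_n(g^*+u)-\Lambda_n(g^*)=\operatorname{var}_nu+E_nJ(u)-E_n(\xi u)-2(E_n\psi^*)(E_nu).\tag{10}
$$
In the population the same expansion reads $\Lambda(g^*+u)-\Lambda(g^*)=\operatorname{var}u+EJ(u)$. This proves the proposition. $\square$

For balanced slices, $\alpha=1$ and $|g^*|\le1-c$ with $c=1-\lambda\sup|r|/2>0$. In that case
$$
J(u)\le\lambda(|u|-c)^+\le\lambda u^2/(4c).\tag{11}
$$

### S.4. Proof of Theorem 2

Let $\mathsf P_j$ be the projection onto $\mathcal F_j$ in the sample inner product. It depends on the design only. The component of $f\in\mathcal H$ orthogonal to $V_j$ has sample variance at most $\hat\mu_j\|f\|_{\mathcal H}^2$. Hence
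$$
E\|g-\mathsf P_jg\|_n^2\le2a_j(g).\tag{12}
$$

*Part 1.* The spaces are nested, so
$$
\|\hat m-m\|_n^2\le\|m-\mathsf P_jm\|_n^2+\|\mathsf P_k(Y-m)\|_n^2.\tag{13}
$$
The last term has mean at most $\sigma^2(k+1)/n$. Now apply Corollary 1, using $a_k\le a_j$ and $(T_M\hat m-m)^2\le\min\{(\hat m-m)^2,4M^2\}$.

*Part 2.* We bound $\Lambda_n'(\hat g)$ from above and from below.

Changing a label changes the hinge loss of $g=g^*+u$ by at most $2|g|\le3+u^2$. So (10) gives, whenever $g^*+u\in\mathcal F_{\hat k}$,
$$
\Lambda_n'(\hat g)-\Lambda_n(g^*)\le(1+\lambda)\|u\|_n^2+E_nJ(u)-E_n(\xi u)-2(E_n\psi^*)(E_nu)+3\lambda e_n.\tag{14}
$$

For the lower bound, set $\alpha_i$ to zero wherever $\tilde Y_i'\ne\tilde Y_i$. Then scale down the weights in one of the classes $\tilde Y=\pm1$ until the resulting weights $\tilde\alpha_i$ satisfy $E_n(\tilde\alpha\tilde Y)=0$. We have $0\le\tilde\alpha\le\alpha$ and
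$$
\Delta:=E_n(\alpha-\tilde\alpha)\le2e_n+|E_n(\alpha\tilde Y)| .
$$
By (9), $E(\alpha\tilde Y)=0$, so $E\Delta\le2\varepsilon_n+n^{-1/2}$.

Next,
$$
\Lambda_n'(\hat g)\ge\operatorname{var}_n\hat g+\lambda E_n\{\tilde\alpha(1-\tilde Y\hat g)\},
$$
and the right side is unchanged when a constant is added to $\hat g$. We may therefore evaluate it at $g^*+\hat u$, where $\hat u=\hat\psi-\psi^*+E_n\psi^*$ has sample mean zero. Replacing $\tilde\alpha$ by $\alpha$ costs at most $2\lambda\Delta+\lambda\Delta^{1/2}\|\hat u\|_n$. Expanding as in (10),
$$
\Lambda_n'(\hat g)-\Lambda_n(g^*)\ge\|\hat u\|_n^2-E_n(\xi\hat u)-2\lambda\Delta-\lambda\Delta^{1/2}\|\hat u\|_n.\tag{15}
$$

In (14) take $u=u_1=\mathsf P_jg^*-g^*$. Then $E_nu_1=0$, the term $E_n(\xi u_1)$ has mean zero, and $E\|u_1\|_n^2\le2a_j(\psi^*)$ by (12). Since $\hat u-u_1\in\mathcal F_k$,
$$
E_n(\xi\hat u)\le E_n(\xi u_1)+\|\mathsf P_k\xi\|_n(\|\hat u\|_n+\|u_1\|_n),\qquad E\|\mathsf P_k\xi\|_n^2\le\lambda^2(k+1)/n .
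$$
Combine (14) and (15), and absorb the terms that are linear in $\|\hat u\|_n$. This gives
$$
E\|\hat u\|_n^2\le C_\lambda\{a_j(\psi^*)+E\,E_nJ(u_1)+k/n+n^{-1/2}+\varepsilon_n\}.
$$
In general, $E\,E_nJ(u_1)\le\lambda\{2a_j(\psi^*)\}^{1/2}$ and $a_j(\psi^*)\le\operatorname{var}\psi^*\le1$. For balanced slices, use (11) instead. Finally $E(E_n\psi^*)^2\le1/n$, which yields the bound on $E\|\hat\psi-\psi^*\|_n^2$. Corollary 1 with $M=1$ yields the bound on $\rho$. $\square$

### S.5. Proofs of Theorem 3 and Corollary 2

There are nonrandom $j_n\to\infty$ and $k_n=o(n)$ such that $j_n\le\hat k\le k_n$ with probability tending to one. For statements about convergence in probability, we may assume that this always holds. Part 2 then follows from Theorem 2 and (4).

For part 1, put $\sigma^2(X)=\operatorname{var}(Y\mid X)$. The diagonal entries of $\mathsf P_k$ lie in $[0,1]$ and sum to at most $k+1$. So, for every $t>0$,
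$$
E\|\mathsf P_k(Y-m)\|_n^2\le t(k+1)/n+E[\sigma^2(X)I\{\sigma^2(X)>t\}].
$$
With (4), (12) and (13), this gives $E\|\hat m-m\|_n^2\to0$. Corollary 1 now gives consistency. For the truncated estimator, apply Corollary 1 with $M=2M_n$ and use
$$
(T_{M_n}\hat m-m)^2\le2\min\{(\hat m-m)^2,4M_n^2\}+2(T_{M_n}m-m)^2 .
$$

For Corollary 2, convergence in $\|\cdot\|_n$ and the law of large numbers give $\hat G\to G$ in probability. The leading $d$-dimensional eigenspaces therefore converge, and the convergence of $O_n\hat\phi$ follows. Unbiasedness follows from Proposition 1.

With $h$ equally likely slices and $\lambda<2$, the normal functions are $\lambda(\pi_t-\pi_s)/2$, where $\pi_s(x)=\Pr(Y\in A_s\mid X=x)$. If $d=\operatorname{rank}G$, the components of $\phi^*$ have the same span in $L_2(P)$ as the functions $\pi_s-1/h$. The vector $(\pi_1,\dots,\pi_h)$ is sufficient for the sliced response, and it is a function of every sufficient predictor for that response. $\square$

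### S.6. Proof of Theorem 4

From here on, constants may depend on the fixed parameters of the problem.

*Part 1.* For the Gaussian kernel, the functions
$$
e_\iota(x)=\{(2\gamma)^{|\iota|}/\iota!\}^{1/2}x^\iota e^{-\gamma\|x\|^2},\qquad\iota\in\{0,1,\dots\}^p,
$$
form an orthonormal basis of $\mathcal H$ [Steinwart and Christmann (2008), Section 4.4]. Let $\mathcal E_L$ be the span of those with $|\iota|\le L$. It has dimension $\binom{L+p}{p}$. The sum $\sum_{|\iota|>L}e_\iota(x)^2$ is a Poisson tail probability, with mean $2\gamma\|x\|^2$. Hence
$$
f(x)^2\le\|f\|_{\mathcal H}^2\,\frac{(2\gamma\|x\|^2)^{L+1}}{(L+1)!}\qquad\text{for }f\perp\mathcal E_L.\tag{16}
$$
We also use the standard bound, for polynomials $q$ of degree at most $L$,
$$
\text{each coefficient of }q\text{ has modulus at most }C^L\sup_{[-1,1]^p}|q|.\tag{17}
$$

By Jackson's theorem, there is a polynomial $q$ of degree at most $L$ within $CL^{-s}$ of $m(x)e^{\gamma\|x\|^2}$ on the cube. Then $f=qe^{-\gamma\|x\|^2}$ is within $CL^{-s}$ of $m$, and (17) gives $\|f\|_{\mathcal H}^2\le C^LL!$.

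Take the largest $L$ with $\dim\mathcal E_{2L}<k$, so that $L\asymp k^{1/p}$. By (16) and the min–max principle, $\hat\mu_k\le C^L/(2L)!$. Therefore
$$
a_k(m)\le CL^{-2s}+C^L/L!\le Ck^{-2s/p}.
$$
The same bound holds for $\psi^*=\lambda r/2$. Now apply Theorem 2.

*Part 2.* The sum $\sum_{l>j}\hat\mu_l$ is at most the trace of $\Sigma_n$ on the orthogonal complement of the first $j$ population eigenfunctions. So $E\hat\mu_{2j}\le j^{-1}\sum_{l>j}\mu_l$, and hence $E\hat\mu_k\le t:=Ck^{-\nu}$. Keeping the terms of $m$ with $\mu_l\ge t$ gives
$$
a_k(m)\le\sum\theta_l^2\min(1,t/\mu_l)\le t^\beta\sum\theta_l^2\mu_l^{-\beta}.
$$
Apply Theorem 2 again. $\square$

### S.7. Proof of Theorem 5

We first show that a small function in a space of dimension $O(n)$ cannot fit noise. The proof combines volumetric spanners [Hazan and Karnin (2016), Bhaskara, Mahabadi and Vakilian (2023)] with sample compression [Littlestone and Warmuth (1986)].

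**Lemma 1.** *Let $(X_i,\xi_i)$ be i.i.d., with $\xi$ bounded and $E(\xi\mid X)=0$. Let $\mathcal L_n$ be nonrandom linear spaces of measurable functions, of dimension $O(n)$. Suppose $q_n\in\mathcal L_n$ depends on the data and $\rho(q_n,0)\to0$. Then $E_n(\xi\,T_Mq_n)\to0$ in probability for each $M$.*

*Proof.* By scaling, assume $|\xi|\le1$ and $M=1$. Put $D=\max(n,\dim\mathcal L_n)$ and fix $\eta\in(0,1)$. Draw an independent sample $Z_1,\dots,Z_N$ from $P$, where $N=AD$ and the integer $A\ge8$ is chosen below. For an index set $J$ of size $2D$, define
$$
O_J=\Big\{x:\ q(x)^2\le\sum_{j\in J}q(Z_j)^2\text{ for all }q\in\mathcal L_n\Big\}.
$$

We claim that every index set $I$ with $|I|\ge2D$ contains a set $J(I)$ of size $2D$ such that $Z_i\in O_{J(I)}$ for all $i\in I$. Represent evaluation at $Z_i$ by a vector $z_i$. Choose $J\subset I$ of size $2D$ to maximize the determinant of $B=\sum_Jz_j\otimes z_j$ on the span of $\{z_i:i\in I\}$. (If that span is zero, any $J$ will do.) Some $j\in J$ has $\langle z_j,B^{-1}z_j\rangle\le1/2$. Exchanging it for $i\in I\setminus J$ multiplies the determinant by at least $(1+\langle z_i,B^{-1}z_i\rangle)/2$. Hence $\langle z_i,B^{-1}z_i\rangle\le1$, and the Cauchy–Schwarz inequality gives $Z_i\in O_J$. For $i\in J$ the claim is trivial.

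Fix $J$ and condition on the points that it indexes. If $P(O_J^c)>\eta$, the chance that at most $\eta N/4$ of the other points lie outside $O_J$ is at most $e^{-\eta N/6}$. There are at most $(eA/2)^{2D}$ sets $J$. Choose $A$ so large that the union bound tends to zero.

Let $\delta\le\eta/4$, and call $I$ *large* if $|I|\ge(1-\delta)N$. With probability tending to one, $P(O_{J(I)}^c)\le\eta$ for all large $I$. Condition on such $Z_1,\dots,Z_N$, and put
$$
R_I=\sup\{|E_n(\xi\,T_1q)|:\ q\in\mathcal L_n,\ |q(Z_i)|\le\delta\text{ for all }i\in I\}.
$$
On $O_{J(I)}$, each such $q$ has the form $q(x)=\langle\theta_q,v(x)\rangle$. Here $\|v(x)\|\le1$, and $\theta_q=\{q(Z_j)\}_{j\in J(I)}$ has norm at most $\delta(2D)^{1/2}$. Symmetrization and contraction give
$$
ER_I\le\eta+4\delta(2D/n)^{1/2}.
$$
By the bounded differences inequality, $\Pr(R_I>ER_I+\eta)\le e^{-\eta^2n/2}$. There are at most $(e/\delta)^{\delta N}$ large sets, and $N=O(n)$. So for small fixed $\delta$, with probability tending to one, $R_I\le3\eta$ for all large $I$.

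Finally, $q_n$ is independent of the $Z_i$ and $\rho(q_n,0)\to0$. Hence the set $\{i:|q_n(Z_i)|\le\delta\}$ is large with probability tending to one. Since $\eta$ was arbitrary, the lemma follows. $\square$

In Steps 1–4 we work along a subsequence on which $k/n\to c>0$. Let $(\hat w,w)$ stand for either $(\hat m,r)$ or $(\hat\psi,\psi^*)$, and let $\xi=\lambda(\tilde Y-r)$. In both cases $\|\hat w\|_n\le C$; for $\hat\psi$ this follows by comparing $\hat g$ with $g=0$.

*Step 1: the estimator fits the noise.* Suppose that the slices are balanced, that $\operatorname{var}(\tilde Y\mid X)>0$ almost surely, that $r\in\bar{\mathcal H}$, and that $\Pr(\hat\mu_k>0)\to1$. We show that
$$
\liminf E\,E_n\{\xi(\hat w-w)\}>0.\tag{18}
$$
Choose $t_0>0$ with $\Pr\{E(\xi^2\mid X)<t_0\}<c/2$. When $\hat\mu_k>0$, the diagonal entries of $\mathsf P_k$ sum to $k+1$, and each is at most one. Hence $\liminf E\|\mathsf P_k\xi\|_n^2\ge ct_0/2$.

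For $\hat m$, the expectation in (18) equals $E\|\mathsf P_k\xi\|_n^2/\lambda$.

For $\hat\psi$, apply (14) with $u=\mathsf P_kg^*-g^*+t\,\mathsf P_k\xi$. By (4), (11) and (12),
$$
E\{\Lambda_n'(\hat g)-\Lambda_n(g^*)\}\le(Ct^2-t)E\|\mathsf P_k\xi\|_n^2+o(1).
$$
By (15), the left side is at least $-E\,E_n\{\xi(\hat\psi-\psi^*)\}-o(1)$. Taking $t>0$ small proves (18).

*Step 2: a sufficient condition for inconsistency.* Suppose, in addition, that for each $\eta>0$ there are a set $K$ with $P(K^c)\le\eta$ and nonrandom spaces of dimension $O(n)$ whose uniform distance from $\hat w$ on $K$ tends to zero in probability.

Adjoin $w$ to these spaces and multiply by $I_K$. This gives spaces $\mathcal L_n$ and functions $q_n\in\mathcal L_n$ with $\sup|(\hat w-w)I_K-q_n|\to0$ in probability. If $\hat w$ were consistent, then $\rho(q_n,0)\to0$, and Lemma 1 would give
$$
E\,E_n\{\xi I_KT_M(\hat w-w)\}\to0 .
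$$
Since $\|\hat w-w\|_n\le C$, removing $I_K$ and $T_M$ changes this expectation by at most $C(\eta^{1/2}+M^{-1})$. This contradicts (18).

It remains to verify the approximation property, and that $\hat\mu_k>0$ with probability tending to one.

*Step 3: the Gaussian kernel.* Let $L\asymp n^{1/p}$ be the least integer with $\dim\mathcal E_L\ge n$. For each $i$, choose $f_i\in\mathcal E_L$ of unit norm that vanishes at all $X_j$, $j\ne i$, and depends only on those points. Write $f_i=p_ie^{-\gamma\|x\|^2}$, with $p_i$ a polynomial. Some coefficient of $p_i$ has modulus at least $e^{-CL\log n}$. By (17), the same type of lower bound holds for $\sup_{[-1,1]^p}|p_i|$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $q$ has degree at most $L$, $B\subset\mathbb R^p$ is a convex body and $F\subset B$ has Lebesgue measure $|F|>0$, then
$$
\sup_B|q|\le(4p|B|/|F|)^L\sup_F|q| .
$$
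Take $B=[-\sqrt{\log n},\sqrt{\log n}]^p$, on which $e^{-\gamma\|x\|^2}\ge n^{-\gamma p}$. For $t_n=e^{-C'L\log n}$ with $C'$ large, the inequality shows that $\{x\in B:|f_i(x)|\le t_n\}$ has Lebesgue measure at most $n^{-2}$. Therefore
$$
\Pr\{|f_i(X_i)|\le t_n\}\le P(B^c)+\sup_{|F|\le n^{-2}}P(F)\to0 .
$$
This probability is $O(n^{-2})$ if the density is bounded and has bounded support. Under either hypothesis of part 1, then, at least $k+1$ indices satisfy $|f_i(X_i)|>t_n$, with probability tending to one.

For a combination $f=\sum c_if_i$ over these indices,
$$
\sum_jf(X_j)^2\ge t_n^2\sum c_i^2\ge t_n^2\|f\|_{\mathcal H}^2/n .
$$
By (5), $\hat\mu_k\ge t_n^2/n^2$. Writing $\hat w=\hat f+\hat b$ with $\hat f\in V_k$, we get
$$
\|\hat f\|_{\mathcal H}^2\le C/\hat\mu_k\le e^{CL\log n}.
$$
Now project $\hat f$ onto $\mathcal E_{AL}$, for a large fixed integer $A$. Because $\log L\asymp\log n$, (16) shows that the error tends to zero uniformly on every fixed ball. The space $\mathcal E_{AL}+\mathbb R$ has dimension $O(n)$. Steps 1 and 2 now prove part 1.

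*Step 4: a general kernel, with $c<1$.* The space $\mathcal X$ contains a nonempty perfect set. Fix an integer $A>2/(1-c)$. We construct nested families of disjoint closed balls centered in that set, starting from a single ball.

At stage $s$, choose $n_s\ge N_{s-1}$ from the subsequence, where $N_{s-1}$ is the current number of balls. Choose a multiple $N_s$ of $N_{s-1}$ in $[An_s,2An_s]$. Pick $N_s$ distinct centers, equally many in the interior of each current ball. Let $\sigma_s>0$ be the least eigenvalue of their kernel matrix. Take radii below $2^{-s}$, so small that the new balls are disjoint and nested, and that
$$
\|\varphi(x)-\varphi(x_0)\|_{\mathcal H}\le\sigma_s^{1/2}/n_s
$$
on the ball with center $x_0$.

Let $P$ give mass $1/N_s$ to each ball of stage $s$, for every $s$. Its support is compact. Let $\tilde Y$ be a fair sign independent of $X$, so that $r=0$.

At $n=n_s$, the expected number of occupied balls of stage $s$ is at least $n-n/(2A)$. By bounded differences, at least $(1-1/A)n\ge k+1$ are occupied, with probability tending to one. Pick one sample point from each occupied ball. The least singular value of their feature vectors is at least $\sigma_s^{1/2}(1-n^{-1/2})$. By (5), $n\hat\mu_k\ge\sigma_s/4$ for large $s$.

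Hence $\|\hat f\|_{\mathcal H}^2\le Cn/\sigma_s$, and $\hat w$ varies by $O(n^{-1/2})$ on each ball. The functions constant on each ball form a space of dimension $N_s=O(n)$. Steps 1 and 2 apply, with $K$ the support of $P$.

*Step 5: bounded $k$.* Suppose $k\le k_0$ along a subsequence. Let $P$ be uniform on $2k_0+3$ points, and let $\chi_1,\dots,\chi_{2k_0+2}$ be an orthonormal basis of the centered functions in $L_2(P)$. Let $\Pi_n$ be the $L_2(P)$ projection onto $\mathcal F_k$. Its distribution does not depend on the response.

We have $\sum_lE\|\Pi_n\chi_l\|_P^2\le k_0+1$. So, for some $l$, $E\|\Pi_n\chi_l\|_P^2\le1/2$ along a further subsequence. On that subsequence, $\chi_l$ is at distance at least $1/2$ from $\mathcal F_k$ with probability at least $1/3$.

Take $\tilde Y=\pm1$, with $r$ a small positive multiple of $\chi_l$. The slices are balanced, and both targets are nonzero multiples of $\chi_l$. Both estimators lie in $\mathcal F_k$, so neither is consistent. $\square$

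Corollary 3 follows. Sufficiency is Theorem 3. For necessity with the Gaussian kernel, use part 1 with a uniform design on a cube and independent fair labels, and use part 2 when $k\not\to\infty$. For other kernels use part 2, noting that density in $L_2(P)$ for all finitely supported $P$ implies strict positive definiteness.
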